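# A Short Correctness Proof for a Repaired ASP Encoding of Exception Safe Defeasible DL-Lite$_\mathcal R$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justifiable exceptions allow an axiom of a description logic to be overridden on those individuals for which it provably fails. Bozzato, Eiter and Serafini translate DL-Lite$_\mathcal R$ knowledge bases with such exceptions into answer set programs. Their main theorem states that the translation is sound and complete for instance checking on exception safe knowledge bases in normal form, under the unique name assumption. In this paper we show that the statement is false for their program, for two independent reasons, even after its misprints are corrected. We repair the program by using three auxiliary constants per role in place of one and by adding a fixed set of rules. For the repaired program we prove the theorem with its original hypotheses, semantics and queries. The proof is short and self-contained: it reduces both the semantics and the program to reachability in one finite graph.

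*Keywords:* description logics, justifiable exceptions, answer set programming, instance checking

## 1 Introduction

Ontologies often contain general statements that a few individuals violate. Several non-monotonic extensions of lightweight description logics (DLs) address this, building on circumscription (Bonatti et al. 2011), typicality (Giordano et al. 2011) or rational closure (Casini and Straccia 2026). In the approach of Bozzato et al. (2018), an instance of a *defeasible axiom* may be dropped if the remaining knowledge entails assertions that contradict it. For example, "department members teach" may be dropped for a member who provably does not teach.

Bozzato, Eiter and Serafini (2022), cited below as BES, apply this approach to DL-Lite$_\mathcal R$. They associate a program $PK(\mathcal K)$ with each defeasible knowledge base (DKB) $\mathcal K$ in normal form, and a datalog atom $O(q)$ with each query $q=A(a)$ or $q=R(a,b)$. Their main result, Theorem 3, states that under the unique name assumption (UNA) and for exception safe $\mathcal K$,

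$$\mathcal K\models q\quad\text{iff}\quad PK(\mathcal K)\models O(q).$$

All our references to the rules and numbered statements of BES are to the arXiv version of June 2021.

This statement cannot be proved as it stands, because its "if" direction is false. We prove the same equivalence for a repaired program $PK^+(\mathcal K)$, with no further restriction on $\mathcal K$ or $q$. Like the original, it consists of a fixed set of rules and linearly many facts read off the axioms.

Our contributions are the following:

- In Section 4 we show that, for an exception safe DKB in normal form, reasoning under a given set of exceptions amounts to reachability in a finite graph of atoms. This is the only model-theoretic fact we need.
- In Section 5 we give two counterexamples for $PK(\mathcal K)$, with five axioms each. In the first, the program misses an entailed negative literal. In the second, its auxiliary constant creates a spurious inconsistency.
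- In the same section we define $PK^+(\mathcal K)$. For exception safe DKBs in normal form under UNA, we show that its answer sets correspond one-to-one to the justified sets of exceptions, and that it is sound and complete for instance checking (Theorem 1).

No result of BES or of other work is used in the proofs. The two propositions are proved in the Appendix, and all other statements where they appear.

## 2 Preliminaries

**Description logics and DL-Lite$_\mathcal R$.** We use concept names $A,B$, role names $R,S$ and individual names $a,b$. As in BES, all interpretations $\mathcal I$ have the same countably infinite domain $\Delta$ of standard names. We write $\operatorname{dom}$ and $\operatorname{ran}$ for the two projections of a binary relation.

An axiom in *normal form* is an assertion $A(a)$ or $R(a,b)$, or has one of the forms in Table 1. Each form is described by *implications* between atoms or by a *conflict*, that is, a set of atoms that must not all be true. In the notation $\{p,q\}$ for a conflict we allow $p=q$.

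*Table 1. Axioms in normal form. The last column is used in Section 5.*

| Axiom | Implications | Conflict | Input fact |
|---|---|---|---|
| $A\sqsubseteq B$ | $A(x)\to B(x)$ | | $\mathtt{subClass}(A,B)$ |
| $R\sqsubseteq S$ | $R(x,y)\to S(x,y)$ | | $\mathtt{subRole}(R,S)$ |
| $\mathrm{Inv}(R,S)$ | $R(x,y)\to S(y,x)$ and $S(y,x)\to R(x,y)$ | | $\mathtt{inv}(R,S)$ |
| $\exists R\sqsubseteq B$ | $R(x,y)\to B(x)$ | | $\mathtt{subEx}(R,B)$ |
| $A\sqsubseteq\exists R$ | $A(x)\to R(x,f_R(x))$ | | $\mathtt{supEx}(A,R,aux^R)$ |
| $A\sqsubseteq\neg B$ | | $\{A(x),B(x)\}$ | $\mathtt{supNot}(A,B)$ |
| $\mathrm{Dis}(R,S)$ | | $\{R(x,y),S(x,y)\}$ | $\mathtt{dis}(R,S)$ |
| $\mathrm{Irr}(R)$ | | $\{R(x,x)\}$ | $\mathtt{irr}(R)$ |

An interpretation satisfies an axiom if it respects its row for all $x,y\in\Delta$. Here $f_R$ is a Skolem function, so $A\sqsubseteq\exists R$ means $A^{\mathcal I}\subseteq\operatorname{dom}R^{\mathcal I}$. BES further require the concept name in the two existential forms to be a designated name $A_{\exists R}$. We do not need this.

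**Datalog programs and answer sets.** Rules may use strong negation $\neg$ and default negation $\mathtt{not}$ (Gelfond and Lifschitz 1991). Let $X$ be a set of ground literals. The *reduct* of a program $P$ by $X$ is obtained from the grounding of $P$ by deleting every rule that contains $\mathtt{not}\ l$ for some $l\in X$, and then erasing the remaining $\mathtt{not}$ conditions.

The set $X$ is an *answer set* if it is the least set of literals closed under this reduct and is *consistent*, that is, contains no pair $p,\neg p$. We write $P\models l$ if $l$ belongs to every answer set.

## 3 Knowledge Bases with Justifiable Exceptions

We recall the definitions of BES for the normal form.

**Syntax.** A *DKB* $\mathcal K$ in normal form is a finite set of *strict* axioms in normal form and of *defeasible* axioms $\mathrm D(\alpha)$, where $\alpha$ has the form $A\sqsubseteq B$, $R\sqsubseteq S$, $\mathrm{Inv}(R,S)$ or $\mathrm{Irr}(R)$. We denote its set of assertions by $\mathcal A$ and its set of individual names by $N$.

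**Semantics.** Justification compares only interpretations that agree on individual names. We therefore fix an assignment $\nu$ of elements of $\Delta$ to individual names. By UNA it is injective on $N$, and we identify each $a\in N$ with $\nu(a)$. A tuple or atom is *named* if all its arguments are in $N$.

**Definition 1 (clashing assumptions and sets).** Let $\mathrm D(\alpha)\in\mathcal K$, and let $\mathbf e$ be a tuple over $\Delta$ giving values to the variables in the row of $\alpha$. The resulting *instance* is written $\alpha(\mathbf e)$, and $\langle\alpha,\mathbf e\rangle$ is a *clashing assumption*. A *clashing set* for it is a satisfiable set of assertions and negated assertions that is unsatisfiable together with $\alpha(\mathbf e)$.

Thus $\{p,\neg q\}$ is a clashing set if it is satisfiable and $p\to q$ is an implication of $\alpha(\mathbf e)$. Likewise, $\{R(e,e)\}$ is a clashing set for $\langle\mathrm{Irr}(R),e\rangle$. An instance of $\mathrm{Inv}(R,S)$ is the equivalence $R(e_1,e_2)\leftrightarrow S(e_2,e_1)$. This agrees with the clashing sets and rules of BES, although their appendix groups the two implications differently.

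**Definition 2 (justification and entailment).** Let $\chi$ be a set of clashing assumptions.

- A *$\chi$-model* is an interpretation that satisfies all strict axioms and all instances $\alpha(\mathbf e)$ with $\mathrm D(\alpha)\in\mathcal K$ and $\langle\alpha,\mathbf e\rangle\notin\chi$.
- The set $\chi$ is *justified* if a $\chi$-model exists and each member of $\chi$ has a clashing set that is true in all $\chi$-models.
- We write $\mathcal K\models q$ if, for every $\nu$ as above and every justified $\chi$, all $\chi$-models satisfy $q$.

In the terminology of BES, $\mathcal I$ is a $\chi$-model when $\langle\mathcal I,\chi\rangle$ is a CAS-model, and it is a DKB-model when, in addition, $\chi$ is justified.

**Example 1.** We vary the department example of BES by adding that grant holders are normally PhD students:

$$\mathcal K_1=\left\{\begin{array}{l}\mathit{Grantee}(bob),\quad \mathrm D(\mathit{Grantee}\sqsubseteq \mathit{PhD}),\quad \mathit{PhD}\sqsubseteq \mathit{Member},\\ \mathrm D(\mathit{Member}\sqsubseteq \mathit{Teacher}),\quad \mathit{PhD}\sqsubseteq\neg \mathit{Teacher}\end{array}\right\}.$$

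Let $\chi_1=\{\langle \mathit{Grantee}\sqsubseteq \mathit{PhD},bob\rangle\}$. Making only $\mathit{Grantee}(bob)$ true gives a $\chi_1$-model. In any $\chi_1$-model, $\mathit{PhD}(bob)$ would imply both $\mathit{Teacher}(bob)$ and its negation. So the clashing set $\{\mathit{Grantee}(bob),\neg \mathit{PhD}(bob)\}$ justifies $\chi_1$, and $\mathcal K_1\not\models \mathit{PhD}(bob)$. ◇

**Example 2.** Let $A=A_{\exists R}$ and

$$\mathcal K_2=\{A(a),\ A\sqsubseteq\exists R,\ \exists R\sqsubseteq A,\ \mathrm{Inv}(R,R),\ \mathrm{Irr}(R)\}.$$

For any $e\ne a$, putting $A^{\mathcal I}=\{a,e\}$ and $R^{\mathcal I}=\{(a,e),(e,a)\}$ gives an $\emptyset$-model. Hence $\emptyset$ is justified and $\mathcal K_2\not\models R(a,a)$. ◇

An atom over Skolem terms is *derivable* if it is obtained from $\mathcal A$ by repeatedly applying implications of axioms of $\mathcal K$, whether strict or defeasible. A concept or role name is *critical* if it is the predicate of the premise of an implication of some defeasible axiom.

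**Definition 3 (exception safety).** $\mathcal K$ is *exception safe* if every derivable atom with a critical predicate is named.

BES (Definition 8) impose this condition on the predicates that occur positively in clashing sets. These include the critical ones, so Definition 3 covers every DKB that is exception safe in their sense. Both examples are exception safe in either sense: $\mathcal K_1$ has no roles, and $\mathcal K_2$ has no defeasible axioms.

## 4 Semantic Properties

From now on $\mathcal K$ is an exception safe DKB in normal form. Since each implication has a single premise, derivations are paths. We obtain a finite graph by remembering only the outermost symbol of a Skolem term and its depth modulo 3.

Let $U$ consist of $N$ and of three constants $aux^R_i$, $i\in\mathbb Z_3$, for each role $R$ occurring in an axiom $A\sqsubseteq\exists R$. We regard the new constants as distinct elements of $\Delta\setminus N$. Define *levels* and *successors* by

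$$\ell(a)=0\quad(a\in N),\qquad \ell(aux^R_i)=i,\qquad s_R(c)=aux^R_{\ell(c)+1}\quad(c\in U).$$

**Definition 4 (atom graph).** The vertices of $G_\chi$ are the atoms over $U$ with predicates from $\mathcal K$. Its edges and conflicts are the instances over $U$ of the implications and conflicts of the axioms of $\mathcal K$, with $s_R$ in place of $f_R$. However, a defeasible axiom $\mathrm D(\alpha)$ does not contribute $\alpha(\mathbf e)$ if $\mathbf e$ is named and $\langle\alpha,\mathbf e\rangle\in\chi$.

Let $cl_\chi(F)$ be the set of atoms reachable from $F$ in $G_\chi$, including $F$ itself, and let $M_\chi=cl_\chi(\mathcal A)$. Such a set is *conflict-free* if it includes no conflict of $G_\chi$. Since $G_\chi$ is a subgraph of $G_\emptyset$, the inclusion $F\subseteq M_\emptyset$ implies $cl_\chi(F)\subseteq M_\emptyset$.

Exception safety enters the proof only through the following lemma.

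**Lemma 1.** *An atom of $M_\emptyset$ is named if its predicate is critical or if it has the form $R(c,c)$.*

*Proof.* Map Skolem terms to $U$ by $h(a)=a$ and $h(f_R(t))=s_R(h(t))$. Suppose that $p$ is derivable and $h(p)\to q'$ is an edge. No premise in Table 1 repeats a variable, so the same implication applies to $p$ and yields a derivable $q$ with $h(q)=q'$. Hence every atom of $M_\emptyset$ is the image of a derivable atom. If the predicate is critical, that atom is named and $h$ fixes it.

An edge into a role atom either keeps the pair of arguments up to order, or creates a pair of different levels. So a path from $\mathcal A$ to $R(c,c)$ keeps the pair $(c,c)$ throughout, and $c\in N$. □

The graph decides whether a set of named atoms can be true under $\chi$.

**Proposition 1 (reachability).** *Let $\chi$ be any set of clashing assumptions, and let $F$ be a set of named atoms with $\mathcal A\subseteq F\subseteq M_\emptyset$.*

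*(i) If $cl_\chi(F)$ is conflict-free, then the interpretation whose true atoms are exactly those of $cl_\chi(F)$ is a $\chi$-model. It also satisfies every instance $\alpha(\mathbf e)$ of a defeasible axiom for which $\mathbf e$ is not named.*

*(ii) If a $\chi$-model $\mathcal I$ satisfies $F$, then $cl_\chi(F)$ is conflict-free and its named atoms are true in $\mathcal I$.*

Item (i) holds by construction. For item (ii) we read $aux^R_i$ as the range of $R^{\mathcal I}$, and the pair $(c,s_R(c))$ as the whole relation $R^{\mathcal I}$. Three levels make this reading unambiguous, because they distinguish such a pair from its converse and from a loop. The proof is in Appendix A.1.

## 5 Datalog Translation

**Translation rules overview.** We first describe the program $PK(\mathcal K)$ of BES. It represents $A(x)$ by $\mathtt{instd}(x,A)$ and $R(x,y)$ by $\mathtt{tripled}(x,R,y)$. This is also the output translation $O$, and we use the short notation inside rules.

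A strict axiom is encoded by its input fact from Table 1, which is also its *guard* $g$. A defeasible axiom has its own input fact $d$, such as $\mathtt{def\_subclass}(A,B)$. Its guard $g$ is "$d,\ \mathtt{not}\ o$". Here the atom $o=\mathtt{ovr}\langle\alpha,\mathbf x\rangle$ records that the instance is overridden, as in $\mathtt{ovr}(\mathtt{subClass},x,A,B)$.

The rules in Tables 3 and 4 of BES follow these patterns:

| | Rule | Present for |
|---|---|---|
| (R0) | $p\leftarrow$ the input fact for $p$ | assertions $p$ |
| (R1) | $q\leftarrow g,\ p$ | implications $p\to q$ |
| (R2) | $\neg p\leftarrow g,\ \neg q$ | implications $p\to q$ |
| (R3) | $\neg p\leftarrow g,\ q$ and $\neg q\leftarrow g,\ p$ | conflicts $\{p,q\}$ of $A\sqsubseteq\neg B$ and $\mathrm{Dis}(R,S)$ |
| | $\neg R(x,x)\leftarrow g$ | $\mathrm{Irr}(R)$ and $\mathrm D(\mathrm{Irr}(R))$ |
| (R4) | $o\leftarrow d,\ p,\ \neg q$ | implications $p\to q$ of defeasible axioms |
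| | $o\leftarrow d,\ R(x,x)$ | $\mathrm D(\mathrm{Irr}(R))$ |

Concept and role names in rules are variables bound by the input facts, so the rules do not depend on $\mathcal K$. Individual variables range over the named and auxiliary constants, which are listed by a predicate $\mathtt{const}$.

The form $A\sqsubseteq\exists R$ is special in two ways. In (R1), the single constant $aux^R$ replaces $f_R(x)$. In (R2), the body requires $\neg R(x,y)$ for *all* individual constants $y$. A predicate $\mathtt{all\_nrel}$ checks this along a linear ordering of the constants.

This description corrects three misprints in Table 3 of BES:

- The input rule for $A\sqsubseteq\neg B$ is missing. It appears in Bozzato et al. (2019).
- Both signs in the rule (pdlr-nsupnot) are reversed.
- The output rules omit $\mathtt{instd}$ and $\mathtt{tripled}$.

The following counterexamples work whether or not the first two are corrected.

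**Example 3 (Example 1 cont'd).** Let $o=\mathtt{ovr}\langle \mathit{Grantee}\sqsubseteq \mathit{PhD},bob\rangle$, and suppose that an answer set of $PK(\mathcal K_1)$ contains $o$. The reduct then lacks (R1) and (R2) for this instance, so $\mathit{Grantee}(bob)$ is the only $\mathtt{instd}$ literal it derives. In particular, it derives neither $\neg \mathit{PhD}(bob)$ nor $o$, a contradiction.

Hence every answer set omits $o$ and contains $\mathit{PhD}(bob)$ by (R1). One such answer set exists, namely the one overriding $\mathit{Member}\sqsubseteq \mathit{Teacher}$ for $bob$. Thus $PK(\mathcal K_1)\models O(\mathit{PhD}(bob))$, although $\mathcal K_1\not\models \mathit{PhD}(bob)$. ◇

**Example 4 (Example 2 cont'd).** In $PK(\mathcal K_2)$, rule (R1) derives in turn

$$R(a,aux^R),\quad R(aux^R,a),\quad A(aux^R),\quad R(aux^R,aux^R),$$

while (R3) derives $\neg R(aux^R,aux^R)$. So there is no answer set. Thus $PK(\mathcal K_2)\models O(R(a,a))$, although $\mathcal K_2\not\models R(a,a)$. ◇

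In Example 3, contraposition cannot refute an atom whose consequences contradict each other. In Example 4, merging all $R$-successors produces a loop.

**Translation process.** We obtain $PK^+(\mathcal K)$ from $PK(\mathcal K)$ by one change for each defect.

*Levels.* The axiom $A\sqsubseteq\exists R$ now yields the three facts $\mathtt{supEx}(A,R,aux^R_i)$, so the individual constants are those of $U$. We add the facts $\mathtt{level}(c,\ell(c))$ for $c\in U$ and $\mathtt{succ}(i,i+1)$ for $i\in\mathbb Z_3$. The implication of this axiom becomes $A(x)\to R(x,y)$, with the guard

$$\mathtt{supEx}(A,R,y),\ \mathtt{level}(x,i),\ \mathtt{succ}(i,j),\ \mathtt{level}(y,j).$$

This guard forces $y=s_R(x)$. The $\mathtt{all\_nrel}$ version of (R2) is kept as it is.

*Conflict rules.* We add the following rules:

| | Rule | Present for |
|---|---|---|
| (R5) | $\mathtt{conf}(p,q)\leftarrow g$ | conflicts $\{p,q\}$, including $p=q$ |
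| (R6) | $\mathtt{conf}(p,z)\leftarrow g,\ \mathtt{conf}(q,z)$ | implications $p\to q$ |
| (R7) | $\mathtt{conf}(z',z)\leftarrow\mathtt{conf}(z,z')$ | |
| (R8) | $\neg z\leftarrow\mathtt{conf}(z,z'),\ z'$ | |
| (R9) | $\neg z\leftarrow\mathtt{conf}(z,z)$ | |

Each of $z,z'$ stands for an $\mathtt{instd}$ or $\mathtt{tripled}$ atom with fresh variables. Individual variables are again restricted by $\mathtt{const}$. The notation $\mathtt{conf}(p,q)$ abbreviates an atom that lists the arguments of $p$ and then those of $q$, using one of four predicates according to the kinds of $p$ and $q$. For instance, (R9) for concept atoms reads

$$\neg\mathtt{instd}(x,A)\leftarrow\mathtt{conf}_{cc}(x,A,x,A).$$

So we have added a fixed finite set of ordinary datalog rules.

Neither change suffices alone. Levels have no effect on $\mathcal K_1$, which has no roles, and additional rules do not remove the contradiction derived for $\mathcal K_2$.

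**Correctness.** For a set $\chi$ of clashing assumptions, let

$$\mathit{OVR}(\chi)=\{\mathtt{ovr}\langle\alpha,\mathbf e\rangle\mid\langle\alpha,\mathbf e\rangle\in\chi,\ \mathbf e\text{ named}\}.$$

Let $L_\chi$ be the least set of literals closed under the reduct of $PK^+(\mathcal K)$ by $\mathit{OVR}(\chi)$. This set may be inconsistent.

**Lemma 2.** *For every $\chi$:*

*(i) the positive $\mathtt{instd}$ and $\mathtt{tripled}$ literals of $L_\chi$ are exactly the atoms of $M_\chi$;*

*(ii) $L_\chi$ is consistent iff $M_\chi$ is conflict-free;*

*(iii) in that case, for every vertex $q$, we have $\neg q\in L_\chi$ iff $cl_\chi(\mathcal A\cup\{q\})$ includes a conflict.*

*Proof.* The ground guards that survive in the reduct and hold there select exactly the edges and conflicts of $G_\chi$. Hence (R0) and (R1) compute $M_\chi$, which gives (i). Likewise, (R5)–(R7) derive $\mathtt{conf}(p,q)$ iff there is a conflict $\{p',q'\}$ with $p'$ reachable from $p$ and $q'$ reachable from $q$.

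Call $q$ *refuted* if $cl_\chi(\mathcal A\cup\{q\})=M_\chi\cup cl_\chi(\{q\})$ includes a conflict. We claim that $\neg q\in L_\chi$ only if $q$ is refuted. This is immediate for (R3), (R8) and (R9). Rule (R2) preserves it, because the start of an edge is refuted whenever its end is. This also covers the $\mathtt{all\_nrel}$ version, whose body requires in particular $\neg R(c,s_R(c))$.

If $M_\chi$ includes a conflict $\{p,q\}$, then (R5) and (R8) derive $\neg p$, and $L_\chi$ is inconsistent. Otherwise no atom of $M_\chi$ is refuted, so $L_\chi$ is consistent. This proves (ii).

Finally, let $M_\chi$ be conflict-free and let $q$ be refuted. One atom of the conflict is then reachable from $q$. The other is in $M_\chi$ or is also reachable from $q$. Accordingly, (R8) or (R9) derives $\neg q$. □

Proposition 1 and Lemma 2 describe the semantics and the program by the same graph condition. Together they show that (R4) derives exactly those exceptions that have an entailed clashing set. This gives the next result, proved in Appendix A.2.

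**Proposition 2.** *Let $\mathcal K$ be an exception safe DKB in normal form, and let $\nu$ be injective on $N$. Then $\chi\mapsto L_\chi$ is a bijection from the justified sets of clashing assumptions onto the answer sets of $PK^+(\mathcal K)$.*

**Theorem 1.** *Let $\mathcal K$ be an exception safe DKB in DL-Lite$_\mathcal R$ normal form, and let $q$ be an assertion $A(a)$ or $R(a,b)$. Under UNA on the individuals of $\mathcal K$,*

$$\mathcal K\models q\quad\text{iff}\quad PK^+(\mathcal K)\models O(q).$$

*Proof.* Suppose first that $q$ is named. Fix $\nu$ and a justified $\chi$. By Proposition 1 with $F=\mathcal A$, the atom $q$ is true in all $\chi$-models iff $q\in M_\chi$. By Lemma 2(i), this holds iff $O(q)\in L_\chi$. By Proposition 2, for every $\nu$ these sets $L_\chi$ are exactly the answer sets. The equivalence follows.

Now suppose that $q$ contains a name $b\notin N$. If there is no answer set, both sides hold vacuously by Proposition 2. Otherwise both fail. No answer set contains $O(q)$, and if we choose $\nu$ and the auxiliary elements so that $\nu(b)\notin U$, then $q$ is false in the model given by $M_\chi$ for any justified $\chi$. □

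The proof of Lemma 2 never needs (R2) or (R3) to derive a literal. These rules can therefore be deleted from $PK^+(\mathcal K)$, together with $\mathtt{all\_nrel}$ and the ordering of constants, without affecting Theorem 1.

## 6 Related Work

The semantics, exception safety and the rules (R0)–(R4) are due to BES and the preceding papers of the same authors (Bozzato et al. 2018, 2019). So is the plan of matching justified sets with answer sets. We know of no earlier correction or alternative proof of their Theorem 3.

The argument of BES first develops an intersection of models over Skolem terms, a least model property, a restriction to named models and a characterization of justification. These are their Proposition 6, Corollary 1, Lemma 3 and Theorems 1 and 2. Their Proposition 7 then converts models into answer sets and back, rule by rule. Examples 3 and 4 both contradict item (i) of that proposition. In our proof, Lemma 1 and the single induction in Proposition 1 replace the preparatory results. No separate minimality argument is needed, since we compute the closure of the reduct directly.

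The tools we use have well-known sources. Treating binary clauses as an implication graph goes back to Aspvall et al. (1979). Reading an auxiliary constant as a class of domain elements follows Krötzsch (2010), as BES also do. Finite canonical models with shared witnesses underlie the combined approach to DL-Lite (Kontchakov et al. 2010). The idea of using several witnesses per role to avoid short cycles is found in Lutz et al. (2013).

Rules (R5)–(R7) adapt the closure of negative inclusions of Calvanese et al. (2007). We compute it on ground atoms inside the program, because the applicable inclusions depend on the individual and on $\chi$. Rule (R9) restores a limited form of the reasoning by contradiction that Bozzato et al. (2018) implement with test environments and that BES aimed to avoid.

## 7 Conclusion

We have shown that the datalog translation of BES is unsound for instance checking, and that two changes make it sound and complete for all exception safe DKBs in normal form under UNA. The proof rests on one finite graph that describes both the models and the reducts of the program. Our counterexamples concern the "if" direction of the original theorem. We make no claim about its "only if" direction for the unrepaired program.

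The repair has a cost. The predicates $\mathtt{conf}$ have up to four individual arguments, so the grounding is larger, although still polynomial. It would be useful to compute them only for atoms reachable from the assertions and to evaluate the result in practice. We have not treated exceptions on unnamed individuals, for which Lemma 1 is no longer available.

## Appendix A Proofs of the Propositions

### A.1 Semantic Properties

*Proof of Proposition 1.* (i) The assertions hold because $\mathcal A\subseteq F$. An instance of a row of Table 1 with a value outside $U$ holds because its premises, or the atoms of its conflict, are false. The instances over $U$ that contribute to $G_\chi$ hold because $cl_\chi(F)$ is closed under edges and conflict-free, with $s_R(c)$ as the witness for $A\sqsubseteq\exists R$. The only remaining instances are named instances of defeasible axioms listed in $\chi$, and nothing is claimed about them.

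(ii) Assign a set $[c]\subseteq\Delta$ to each $c\in U$ by

$$[a]=\{a\}\quad(a\in N),\qquad [aux^R_i]=\operatorname{ran}R^{\mathcal I}.$$

Assign a relation $[c,d]$ to each pair over $U$ by

$$[a,b]=\{(a,b)\}\quad(a,b\in N),\qquad [c,s_R(c)]=R^{\mathcal I},\qquad [s_R(c),c]=(R^{\mathcal I})^{-1},$$

and let $[c,d]=\emptyset$ for all other pairs. This is well defined: the level differences in the three cases are $0$, $1$ and $-1$, which are distinct modulo 3, and the constant $s_R(c)$ determines $R$. In all cases $[d,c]=[c,d]^{-1}$.

Call $A(c)$ *valid* if $\emptyset\ne[c]\subseteq A^{\mathcal I}$. Call $S(c,d)$ *valid* if

$$[c,d]\subseteq S^{\mathcal I},\qquad \emptyset\ne[c]\subseteq\operatorname{dom}[c,d],\qquad \emptyset\ne[d]\subseteq\operatorname{ran}[c,d].$$

A named atom is valid iff it is true in $\mathcal I$. In particular, the atoms of $F$ are valid. We check that an edge $p\to q$ of $G_\chi$ with $p\in cl_\chi(F)$ preserves validity, according to the axiom that contributes it.

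- *A defeasible axiom.* The atom $p\in M_\emptyset$ has a critical predicate, so the instance is named by Lemma 1. As it contributes an edge, it is not listed in $\chi$, and $\mathcal I$ satisfies it. Hence $q$ is named and true in $\mathcal I$.
- *Strict $A\sqsubseteq B$, $R\sqsubseteq S$ or $\mathrm{Inv}(R,S)$.* This follows directly from the axiom, using $[d,c]=[c,d]^{-1}$ for $\mathrm{Inv}$.
- *Strict $\exists R\sqsubseteq B$.* If $R(c,d)$ is valid, then $\emptyset\ne[c]\subseteq\operatorname{dom}[c,d]\subseteq\operatorname{dom}R^{\mathcal I}\subseteq B^{\mathcal I}$.
- *Strict $A\sqsubseteq\exists R$.* If $A(c)$ is valid, then $\emptyset\ne[c]\subseteq A^{\mathcal I}\subseteq\operatorname{dom}R^{\mathcal I}$. For $d=s_R(c)$ we have $[c,d]=R^{\mathcal I}$ and $[d]=\operatorname{ran}R^{\mathcal I}\ne\emptyset$. So $R(c,d)$ is valid.

Thus all atoms of $cl_\chi(F)$ are valid, and the named ones are true in $\mathcal I$.

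It remains to exclude conflicts. Valid atoms $A(c),B(c)$ give $\emptyset\ne[c]\subseteq A^{\mathcal I}\cap B^{\mathcal I}$, contradicting $A\sqsubseteq\neg B$. Valid atoms $R(c,d),S(c,d)$ give $\emptyset\ne[c,d]\subseteq R^{\mathcal I}\cap S^{\mathcal I}$, contradicting $\mathrm{Dis}(R,S)$. Finally, an atom $R(c,c)\in cl_\chi(F)$ is named by Lemma 1, hence true in $\mathcal I$. It cannot be a conflict of $G_\chi$, since $\mathcal I$ satisfies every named instance of irreflexivity that contributes to $G_\chi$. □

### A.2 Translation Correctness

*Proof of Proposition 2.* Every reduct is contained in the reduct by $\emptyset$. So $L_\emptyset$ includes every $L_\chi$ and every answer set. By (R4), Lemma 2(i) and Lemma 1, every $\mathtt{ovr}$ atom in $L_\emptyset$ has the form $\mathtt{ovr}\langle\alpha,\mathbf e\rangle$ with $\mathrm D(\alpha)\in\mathcal K$ and $\mathbf e$ named.

*Claim. If a $\chi$-model exists, then a clashing assumption $\langle\alpha,\mathbf e\rangle$ has a clashing set true in all $\chi$-models iff $\mathbf e$ is named and $\mathtt{ovr}\langle\alpha,\mathbf e\rangle\in L_\chi$.*

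By Proposition 1 with $F=\mathcal A$, the set $M_\chi$ is conflict-free, it defines a $\chi$-model $\hat{\mathcal I}$, and its named atoms are true in all $\chi$-models.

Consider an implication $p\to q$ of a named instance of a defeasible axiom, with $p\in M_\chi$. It is an edge of $G_\emptyset$, so $q\in M_\emptyset$. Proposition 1 with $F=\mathcal A\cup\{q\}$ and Lemma 2(iii) therefore give

$$\neg q\in L_\chi\quad\text{iff}\quad q\text{ is false in all }\chi\text{-models}.\tag{$*$}$$

Suppose that $\mathbf e$ is named and (R4) derives $\mathtt{ovr}\langle\alpha,\mathbf e\rangle$. The rule uses either $R(e,e)\in M_\chi$, or $p\in M_\chi$ and $\neg q\in L_\chi$. Accordingly, $\{R(e,e)\}$ or, by $(*)$, $\{p,\neg q\}$ is true in all $\chi$-models. This set is satisfiable and contradicts $\alpha(\mathbf e)$, so it is a clashing set as required.

Conversely, suppose that some clashing set is true in all $\chi$-models. Then $\alpha(\mathbf e)$ is false in all of them, including $\hat{\mathcal I}$. So $\mathbf e$ is named by Proposition 1(i). If $\alpha=\mathrm{Irr}(R)$, then $R(e,e)\in M_\chi$ and (R4) applies. Otherwise $\hat{\mathcal I}$ violates an implication $p\to q$ of $\alpha(\mathbf e)$. Then $p\in M_\chi$, so $p$ is true in all $\chi$-models. The instance $\alpha(\mathbf e)$ is $p\to q$ or $p\leftrightarrow q$, and it fails in all these models, so $q$ is false in all of them. By $(*)$, rule (R4) applies. This proves the Claim.

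Now let $\chi$ be justified. Then $L_\chi$ is consistent by Proposition 1(ii) and Lemma 2(ii). By the Claim, every member of $\chi$ is named and has its $\mathtt{ovr}$ atom in $L_\chi$. A clashing assumption outside $\chi$ has no clashing set true in $\hat{\mathcal I}$, because $\hat{\mathcal I}$ satisfies its instance. So the $\mathtt{ovr}$ atoms of $L_\chi$ are exactly $\mathit{OVR}(\chi)$, and they determine $\chi$. Only $\mathtt{ovr}$ atoms occur under $\mathtt{not}$, so the reduct by $L_\chi$ equals the reduct by $\mathit{OVR}(\chi)$. Hence $L_\chi$ is an answer set.

Finally, let $X$ be an answer set. Its $\mathtt{ovr}$ atoms form $\mathit{OVR}(\chi)$ for a set $\chi$ of named clashing assumptions, and so $X=L_\chi$. Since $X$ is consistent, a $\chi$-model exists by Lemma 2(ii) and Proposition 1(i). By the Claim, $\chi$ is justified. □
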